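# A Short Proof of the $O(\log\log n)$-Approximation for Maximum Independent Set of Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximum Independent Set of Rectangles (MISR) problem asks for a largest pairwise disjoint subfamily of $n$ given axis-parallel rectangles. Chalermsook and Chuzhoy proved that it admits a randomized polynomial-time $O(\log\log n)$-approximation. We give a short, self-contained proof of their theorem. Our algorithm samples from the standard linear program, removes disjoint cliques from the sample, and runs the greedy algorithm on the middle members of these cliques. The analysis rests on one counting argument, which charges the crossings among the middle members to corner intersections. Better approximation factors are known; our contribution is the simplicity of the proof. We treat only the unweighted problem.

## 1 Introduction

An instance of Maximum Independent Set of Rectangles (MISR) consists of $n$ axis-parallel rectangles in the plane. A solution is a subfamily of pairwise disjoint rectangles, and its size is to be maximized. We write $\mathsf{OPT}$ for the optimum. The problem is NP-hard [9] and arises, for example, in map labeling [1] and admission control [15].

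For a decade the best known approximation factor was $O(\log n)$ [1], until Chalermsook and Chuzhoy [6] obtained $O(\log\log n)$ by LP rounding. Their analysis maintains four invariants, discards rectangles with many corner intersections, and carries a second family of charged rectangles through the iterations. Chalermsook [5] showed that families with clique number $\omega$ and no nested pair can be colored with $O(\omega\log\omega)$ colors. Chalermsook and Walczak [7] proved this for all families and deduced a deterministic $O(\log\log n)$-approximation, even with weights. Theirs is the simplest earlier proof that we know. It builds a hierarchical decomposition with nested sets of witness points, and uses it to mark three points per rectangle that capture the relevant crossings.

**Related Work.** Stronger guarantees have been obtained by more involved arguments. Mitchell [16] gave a constant factor, and Gálvez et al. [12] reached $2+\epsilon$, both by recursive partitions of the plane into polygons. Gajjala, Raman and Ray [11] obtained the factors $O(\log^* n)$ and $2+\epsilon$ from guillotine cuts. Zerbib [18] proved that the unweighted LP has constant integrality gap, by modifying the decomposition of [7] and spreading each rectangle fractionally over many scales. Fan and Kang [8] turned this into an $O(n\log n)$-time constant approximation. Their paper also reports further bounds for packing and coloring [3, 10, 13] and a proposed PTAS [14]. We know these four preprints only from that account.

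**Our Results and Techniques.** We give a new proof of the main theorem of [6]. All logarithms are to base 2.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, given $n\ge 4$ axis-parallel rectangles, returns a pairwise disjoint subfamily whose size is $\Omega(\mathsf{OPT}/\log\log n)$ with probability at least $1-n^{-6}$.*

Routine sampling reduces it to the following statement.

**Theorem 1.2.** *Let $M$ be a power of two, and let $\mathcal R$ be a multiset of axis-parallel rectangles in which no point is covered more than $M$ times. One can find at least*
$$\frac{|\mathcal R|}{3072\,M(1+\log M)}$$
*pairwise disjoint members of $\mathcal R$, deterministically and in time polynomial in $|\mathcal R|$ and $M$.*

Two intersecting rectangles either cross, or one contains a corner of the other. Corner intersections are few when cliques are small [2, 15], so crossings are the difficulty. As in [6], each rectangle receives a level, and only few members of a clique can cross a rectangle of nearly their own level. Now take a large clique of similar levels, and suppose that one of its middle members crosses a rectangle $T$ of similar level. Then many members of the clique meet $T$. Few of them cross $T$, so the rest have corner intersections with $T$, and these pay for the crossings. We remove *disjoint* cliques, so the payments come from different rectangles.

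Several ingredients are borrowed. The sampling step, the levels, and the idea that a middle member of a clique is covered by the others come from [6]. The proof of Lemma 2.3 adapts the end of the proof of Claim 3.5 there, and we recall a statement of the same form in [5]. Halving the clique size while refining the levels follows [5, 6, 7]. What we add is the charging argument (Claim 3.2). It makes the hierarchical decomposition, the marked points and the charged rectangles unnecessary, and it needs no assumption about nesting or general position. The only result we use without proof is that linear programs can be solved in polynomial time.

**Organization.** Section 2 sets up the tools, and Section 3 proves both theorems. Two standard lemmas are proved in the appendices.

## 2 Preliminaries

Rectangles are closed, and we write $R=[x^l(R),x^r(R)]\times[y^b(R),y^t(R)]$. In a multiset, copies of a rectangle count as different members. A *clique* is a collection of members with a common point, and an *independent set* is a collection of pairwise disjoint members.

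Two different members have a *corner intersection* if one contains a corner of the other. We write $R\prec T$ if
$$x^l(T)<x^l(R),\qquad x^r(R)<x^r(T),\qquad y^b(R)<y^b(T),\qquad y^t(T)<y^t(R).$$
Thus $R$ is narrow and tall and passes through $T$, and we call the pair a *crossing*. The relation $\prec$ is transitive.

An intersecting pair $R,T$ with no corner intersection is a crossing. Indeed, $T$ contains no corner of $R$, so on some axis the projection of $T$ lies strictly inside that of $R$. The same holds with $R$ and $T$ exchanged, necessarily on the other axis.

Let $\mathcal I$ be the input family, and let $\mathcal P=\{(x^l(R),y^b(R')) : R,R'\in\mathcal I\}$. Then $|\mathcal P|\le n^2$. Every clique has a common point in $\mathcal P$, given by its largest $x^l$ and its largest $y^b$. The usual relaxation of MISR is
$$\text{(LP)}\qquad \max\sum_{R\in\mathcal I}z_R\quad\text{s.t.}\quad \sum_{R\ni p}z_R\le 1\ \ (p\in\mathcal P),\qquad z\ge 0 .$$
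Its value $Z$ satisfies $1\le\mathsf{OPT}\le Z\le n$. The next two lemmas are standard, and are proved in Appendices A and B.

**Lemma 2.1.** *Let $n\ge4$, and let $M$ be the least power of two with $M\ge 8\log n$. In polynomial time one can sample a multiset $\mathcal R$ of at least $MZ/12$ input rectangles that, with probability at least $1-n^{-6}$, has no clique of size greater than $M$.*

**Lemma 2.2** (Turán [17]). *In a graph with $N$ vertices and average degree $d$, a greedy algorithm finds an independent set of size at least $N/(d+1)$.*

For the rest of this section, fix $\mathcal R$ and $M$ as in Theorem 1.2.

**Definition 2.1.** *The level $v(T)$ of $T\in\mathcal R$ is the largest number of members $R\prec T$ of $\mathcal R$ that meet a common vertical line.*

These members form a clique together with $T$, so $0\le v(T)<M$. To compute the levels it suffices to try the vertical lines through left sides.

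**Lemma 2.3.** *Let $T\in\mathcal R$, and let $A\subseteq\mathcal R$ be a nonempty collection of members $R\prec T$ that meet a common vertical line. Then $v(T)\ge v(R)+|A|/2$ for some $R\in A$.*

*Proof.* Let the common line be $x=x_0$. For each $R\in A$, choose $x_R\in[x^l(R),x^r(R)]$ such that the line $x=x_R$ meets $v(R)$ members $U\prec R$. By left-right symmetry, we may assume that $A'=\{R\in A: x_R\ge x_0\}$ contains at least half of $A$.

Take $R\in A'$ with the smallest $x^r(R)$. Every $U\in A'$ satisfies
$$x^l(U)\le x_0\le x_R\le x^r(R)\le x^r(U),$$
so $U$ meets the line $x=x_R$, and $U\not\prec R$. This line therefore meets all of $A'$ and $v(R)$ further members $U\prec R$. All of them satisfy $U\prec T$, and so $v(T)\ge v(R)+|A'|$. $\square$

## 3 The Algorithm

We now prove Theorem 1.2 and deduce Theorem 1.1. The algorithm takes $\mathcal R$ apart into cliques of decreasing sizes, each made of rectangles with similar levels. Along the way it records independent sets, and it returns the largest one.

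### 3.1 Algorithm Description

Levels are computed once, with respect to all of $\mathcal R$. There is one iteration for each $q=M,M/2,\dots,1$, in this order. Iteration $q$ divides the remaining rectangles into at most $16M/q$ *classes* according to the value of $\lfloor 16v(R)/q\rfloor$. From each class it removes cliques of size exactly $q$, one at a time, until the class contains no such clique.

At the start of iteration $q$, every class has two properties.

**C1.** Any two of its levels differ by less than $q/16$.

**C2.** It contains no clique of size $2q$.

Property C1 holds by definition. Property C2 holds by assumption when $q=M$. For $q<M$, the class lies within a class of iteration $2q$, which was left with no clique of size $2q$.

The following lemma is proved in Section 3.2.

**Lemma 3.1.** *Let $F$ consist of the rectangles removed from one class in iteration $q$. In polynomial time one can find an independent set of size at least $|F|/(192q)$ in $F$.*

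The algorithm records this independent set for every class of every iteration.

*Proof of Theorem 1.2.* Let $s$ be the size of the largest recorded set. By Lemma 3.1, iteration $q$ removes at most $(16M/q)\cdot192qs=3072Ms$ rectangles. There are $1+\log M$ iterations, and the last one, with $q=1$, removes everything that is left. Hence $|\mathcal R|\le3072M(1+\log M)\,s$. Cliques can be found by testing the at most $|\mathcal R|^2$ points $(x^l(R),y^b(R'))$, so the running time is polynomial. $\square$

*Proof of Theorem 1.1.* Sample $\mathcal R$ by Lemma 2.1. If it has a clique of size greater than $M$, which happens with probability at most $n^{-6}$, return any one rectangle. Otherwise apply Theorem 1.2. Copies of a rectangle intersect, so the result consists of distinct, pairwise disjoint input rectangles. Since $M<16\log n$, their number is at least
$$\frac{MZ/12}{3072M(1+\log M)}\ \ge\ \frac{\mathsf{OPT}}{36864\,(5+\log\log n)}.\qquad\square$$

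### 3.2 Iteration Description

It remains to prove Lemma 3.1. We may assume that $F$ is nonempty. It satisfies C1 and C2, and it comes partitioned into cliques of size $q$.

**Step 1: Keeping the Inner Rectangles.**

**Definition 3.1.** *Let $K$ be a clique of the partition. A member $R\in K$ is inner if at least $q/4$ members $U\in K$ have $y^t(U)\ge y^t(R)$, and at least $q/4$ members $U\in K$ have $y^b(U)\le y^b(R)$. Both counts include $R$ itself.*

Let $G$ consist of the inner members of all the cliques.

**Claim 3.1.** $|G|\ge|F|/2$.

*Proof.* Suppose that some members of a clique $K$ fail the first condition, and take the one with the lowest top. Its count is less than $q/4$ and includes all of them. Likewise, fewer than $q/4$ members of $K$ fail the second condition. $\square$

**Step 2: Charging Crossings to Corner Intersections.**

**Claim 3.2.** *Let $T\in F$, and let $K$ be a clique of the partition. The number of inner members $R\in K$ with $R\prec T$ is at most the number of members of $K$ that have a corner intersection with $T$.*

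*Proof.* Let $A=\{U\in K: U\prec T\}$. We may assume that $A$ contains an inner member $R$. Let $(x,y)$ be a common point of $K$. All members of $A$ meet the vertical line through this point, so Lemma 2.3 and C1 give $|A|<q/8$.

Since $R\prec T$, the rectangle $T$ contains a point $(x,y')$ of this line. By up-down symmetry, assume that $y'\ge y$. As $R$ is inner, at least $q/4$ members $U\in K$ have $y^t(U)\ge y^t(R)$. Each of them contains $(x,y)$ and satisfies
$$y\le y'\le y^t(T)<y^t(R)\le y^t(U).$$
Thus $U$ meets $T$ at $(x,y')$, and the strict inequality rules out both $U=T$ and $T\prec U$. So either $U\in A$, or $U$ has a corner intersection with $T$. The second alternative holds for at least $q/4-|A|>|A|$ members of $K$. $\square$

**Step 3: Greedy Selection.**

*Proof of Lemma 3.1.* Let $c$ be the number of unordered pairs in $F$ that have a corner intersection. By C2, each of the four corners of a member lies in at most $2q-2$ other members. Hence $c\le8(q-1)|F|$.

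Sum Claim 3.2 over all $T\in F$ and all cliques $K$. The cliques partition $F$, so each corner intersection is counted twice, and $G$ contains at most $2c$ crossings. By Claim 3.1, the intersection graph of $G$ therefore has at most
$$3c\ \le\ 24(q-1)|F|\ \le\ 48(q-1)|G|$$
edges. Its average degree is at most $96(q-1)$, and Lemma 2.2 yields an independent set of size at least $|G|/(96q)\ge|F|/(192q)$. $\square$

## 4 Conclusion

The $O(\log\log n)$-approximation for MISR needs only two short geometric arguments, Lemma 2.3 and Claim 3.2. The factor $\log M$ is lost in a single place: the output comes from just one of the $1+\log M$ iterations. It would be interesting to combine the iterations as simply, and so obtain a short proof of Zerbib's constant bound [18]. Our argument does not cover weights, because the rectangles discarded in Step 1 may carry most of the weight. We have not tried to optimize the constants.

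## A Proof of Lemma 2.1

Let $z$ be an optimal solution of (LP), and let $m=\lfloor MZ/6\rfloor$. Since $MZ\ge6$, we have $m\ge MZ/12$. Form $\mathcal R$ from $m$ independent draws, each of which picks $R$ with probability $z_R/Z$.

A single draw contains a given point $p\in\mathcal P$ with probability at most $1/Z$. So the probability that $M$ or more draws contain $p$ is at most
$$\binom mM Z^{-M}\le\Big(\frac{em}{MZ}\Big)^M\le\Big(\frac e6\Big)^M\le2^{-M}\le n^{-8}.$$
Every clique has a common point in $\mathcal P$, and $|\mathcal P|\le n^2$. The union bound completes the proof. $\square$

## B Proof of Lemma 2.2

We use the weights of the Caro–Wei bound [4]. Give each vertex $u$ the weight $1/(d_u+1)$, where $d_u$ is its degree in the original graph. By convexity, the total weight is at least $N/(d+1)$.

Repeatedly select a remaining vertex $u$ with the smallest $d_u$, and delete it together with its remaining neighbors. The selected vertices form an independent set. Each step deletes at most $d_u+1$ vertices, each of weight at most $1/(d_u+1)$, and so removes weight at most 1. Hence there are at least $N/(d+1)$ steps. $\square$
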